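\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{SNR Walls for the Detection of\\ Filamentary Objects in Digital Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given a chain with good continuation in a noisy image, we ask which contrasts remain detectable when the distribution of each pixel is known only up to $\epsilon$ in total variation. With exactly known noise, every fixed contrast is detectable once the chain is long enough. Uncertainty creates an SNR wall, below which all tests are powerless however long the chain is. For a known chain the wall has order $\epsilon$. We prove that for an unknown chain it is much higher, and we determine its height. If a chain of length $L$ lies in an image with $L^{\alpha}$ rows, $0\le\alpha<1$, the wall is $\epsilon^{(1-\alpha)/(1+\alpha)}$ up to a power of $\log(1/\epsilon)$. In a square image it is $1/\sqrt{\log(1/\epsilon)}$ up to a factor of order $\log\log(1/\epsilon)$, even if the only uncertainty is an offset of at most $\epsilon$ in each Gaussian mean. The upper bounds are attained in linear time. The lower bounds come from a multiscale construction that cancels the moments of a random chain to arbitrarily high order.
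\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{etectability} of a faint filament rests on accumulating weak evidence along its length. In \cite{NCH}, Ni, Cao and Huo model the filament as a chain with good continuation and mean $\mu$ in an $m$-by-$n$ array of standard normal noise. They give a fast test, based on significant runs, and sufficient conditions on $\mu$ for its success. Their analysis assumes that the noise is known exactly, while their solar images, obtained by background subtraction, are only approximately normal. As a broader question they mention the SNR walls of Tandra and Sahai \cite{TS}: under noise uncertainty, there can be a signal level below which more data do not help. In this paper we find the SNR wall for chains.

Much is known when the noise is exact. In \cite{ADH}, the authors detect smooth curves in point clouds by runs of significant strips. In \cite{ACHZ}, the authors consider a directed path of length $n$ in the plane with a known starting point. They show that it is detectable if $\mu\sqrt{\log n}\to\infty$, and undetectable if $\mu\log n\sqrt{\log\log n}\to0$. In \cite{CZ}, the positive result is extended to an unknown starting point, and \cite{BP} treats infinite paths. Thus there is no wall in the plane when the noise is exact.

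Testing under uncertain noise goes back to Huber \cite{Huber}. In \cite{ACTW}, the authors calibrate scan statistics when the background is i.i.d.\ with an unknown law. In \cite{KMWB}, the authors obtain minimax rates for imprecise null hypotheses against alternatives separated in norm. To our knowledge, no earlier work gives a lower bound on the wall for chains beyond the obvious one of order $\epsilon$, where $\epsilon$ is the uncertainty per pixel.

Table \ref{tab} summarizes our results. The wall depends on the shape of the image, and it rises continuously on a logarithmic scale as the image becomes wider. In a square image, detecting contrast $\mu$ requires knowing the background to accuracy $\exp(-\mu^{-2+o(1)})$. A longer chain or more computation cannot replace this accuracy.

\begin{table}[htbp]
\caption{The wall for a chain of length $L\to\infty$, as $\epsilon\to0$.}\label{tab}
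\centering
\begin{tabular}{|l|c|}
\hline
Setting & Height of the wall\\
\hline
Known chain, or unknown straight segment & $\Theta(\epsilon)$\\
Unknown chain, $m=L^{\alpha}$ rows, $0\le\alpha<1$ & $\epsilon^{(1-\alpha)/(1+\alpha)+o(1)}$\\
Unknown chain, $L=O(m)$ & $(\log(1/\epsilon))^{-1/2+o(1)}$\\
\hline
\end{tabular}
\end{table}

A rough calculation explains the exponent. Multiply the pixels along each short chain of length $k$ and add up the products. Up to factors $e^{O(k)}$, the signal is $L\mu^k$, the bias is $mL\epsilon^k$, and the standard deviation is $\sqrt{mL}$. The last two balance when $\epsilon^{-2k}=mL$. The signal then exceeds them when $\mu>\epsilon^{(1-\alpha)/(1+\alpha)}$.

The main work is to show that no test does substantially better. Moment matching is a standard tool for lower bounds \cite{LNS,CL}. Here, however, $\mu$ and $\epsilon$ stay fixed while the image grows. We must therefore match joint moments of unbounded order, within a fixed budget at every pixel, for a signal whose pixels are strongly dependent. We do this by alternating two operations. First we displace the chain by a random Lipschitz function, which dilutes its moments. Then we cancel the lowest surviving moments by small perturbations beside the chain. Each round doubles the number of vanishing moments, and the losses over all rounds have a convergent product. For narrow images, a last round with a Poisson family of dim copies of the chain gives the exact exponent.

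Several ingredients are borrowed. Unpredictable paths were introduced in \cite{BPP} and used for detection in \cite{ACHZ}. Our displacement is a sum over scales as in \cite{HM}, with different amplitudes and a bound on joint densities. The tile statistic in Algorithm 2 is a multilinear form of the kind used in \cite{BL}, with the kernel of \cite{CZ}. Its second step is a version of the significant runs of \cite{ADH,NCH}.

Section \ref{sec:model} describes the model and the algorithms. Section \ref{sec:asym} bounds their errors and states the main lower bound. Section \ref{sec:ext} extends the result for wide images to Gaussian noise with unknown offsets. All proofs are in the Appendix.

\section{Statistical model}\label{sec:model}
We first define the testing problem and its wall, and then give one algorithm for each shape of image.

\subsection{Model and Notations}
We observe independent variables $X_v$ on the array $\mathcal S=\{v=(y,t):1\le y\le m,\ 1\le t\le n\}$, where $y$ is the row and $t$ is the column. Fix an integer $C\ge1$. A chain with good continuation of length $L\le n$ is a set
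\[
\cL=\{(y_t,t):t_0\le t<t_0+L\}\subset\mathcal S,\qquad |y_{t+1}-y_t|\le C.
\]
With $d_{\rm TV}$ the total variation distance between laws, we test
\begin{align*}
\mathbb H_0:&\quad d_{\rm TV}\big(X_v,N(0,1)\big)\le\epsilon\ \text{ for all }v,\\
\mathbb H_1:&\quad d_{\rm TV}\big(X_v,N(\mu\mathbf 1_{\cL}(v),1)\big)\le\epsilon\ \text{ for all $v$, for some chain $\cL$ of length $L$}.
\end{align*}
The unknown laws may vary from pixel to pixel. They are fixed before the image is drawn.

The risk of a test is its largest type-I error plus its largest type-II error. We keep $\mu,\epsilon>0$ and $C$ fixed, and let $L\to\infty$ with $m$ and $n$ depending on $L$. A sequence of tests is asymptotically powerful if its risk tends to $0$. It is asymptotically powerless if the lower limit of its risk is at least $1$.

\begin{definition}
The \emph{SNR wall} $\mu^*(\epsilon)$ is the infimum of the $\mu$ for which asymptotically powerful tests exist. The images are \emph{narrow with exponent} $\alpha\in[0,1)$ if $m=L^{\alpha+o(1)}$ and $\log n=L^{o(1)}$. In that case we put
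\[
\gamma=\frac{1-\alpha}{1+\alpha}.
\]
The images are \emph{wide} if $L=O(m)$ and $L/\log(mn)\to\infty$.
\end{definition}

A chain that crosses a square image falls in the wide case. The letters $A$ and $c$ denote positive absolute constants, which may change from line to line.

\subsection{Algorithm}
Both algorithms use one bit per pixel: $Y_v=1$ if $X_v>0$, and $Y_v=-1$ otherwise.

\textbf{Algorithm 1 (narrow images).} Put
\[
B=4C+2,\qquad k=\Big\lceil\frac{\log(mL)}{2\log(1/\epsilon)}\Big\rceil,\qquad b=\Big\lfloor\frac{L}{2k}\Big\rfloor.
\]
Cut the image into slabs of $k$ columns, and collect these in disjoint groups of $b$ consecutive slabs.
\begin{itemize}
\item \textbf{Step I:} For each group compute $S=\sum_{\cL'}\prod_{v\in\cL'}(Y_v+2\epsilon)$. The sum is over the chains $\cL'$ of length $k$ that cross one of its slabs.
\item \textbf{Step II:} Reject $\mathbb H_0$ if $S>(4B)^k\sqrt{mL}$ for some group.
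\end{itemize}

\textbf{Algorithm 2 (wide images).} Put
\[
w=\lfloor\epsilon^{-1/3}\rfloor,\quad u=\lfloor\sqrt w\rfloor,\quad H=\sum_{g=1}^u\frac1g,\quad k=\lceil\log H\rceil,\quad r=\lceil\log(mn)\rceil.
\]
Let $\kappa(v,v')=1/g$ if $v'$ lies $g\in[1,u]$ columns to the right of $v$ and at most $Cg$ rows from it. Let $\kappa=0$ otherwise. Cut the image into slabs of $w$ columns, and cut each slab into rectangles of $Cw$ rows, the last of which may be shorter. A \emph{tile} is a rectangle together with those directly above and below it. Collect the slabs in disjoint groups of $r$ consecutive slabs. A \emph{run} consists of one tile from each slab of a group, with successive tiles shifted vertically by at most one rectangle.
\begin{itemize}
\item \textbf{Step I:} Call a tile significant if
\[
S=\sum_{v_1,\dots,v_k\in\text{tile}}\ \prod_{s=1}^{k-1}\kappa(v_s,v_{s+1})\prod_{s=1}^kY_{v_s}\ >\ S^*:=\frac{w(25CH)^{k/2}}{4H}.
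\]
\item \textbf{Step II:} Reject $\mathbb H_0$ if some run has at least $r/2$ significant tiles.
\end{itemize}
In both algorithms, columns after the last complete group are ignored.

\subsection{Computation cost}
In Algorithm 1, the sum over partial chains ending at $v$ equals $Y_v+2\epsilon$ times the total of at most $2C+1$ such sums from the preceding column. The cost is $O(Cmn)$ arithmetic operations. In Algorithm 2, Step I applies the kernel $k-1$ times in each tile, and Step II is a dynamic program over tiles. For fixed $\epsilon$ and $C$, the cost is again $O(mn)$.

\section{Asymptotic properties}\label{sec:asym}
Throughout this section, $\epsilon$ is fixed and smaller than a constant that depends only on $C$ and, for narrow images, on $\alpha$.

\subsection{Behavior under $\mathbb H_0$}
\begin{theorem}\label{th:null}
The type-I errors of Algorithm 1 in narrow images and of Algorithm 2 in wide images tend to $0$, uniformly over $\mathbb H_0$.
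\end{theorem}

\subsection{Asymptotic behavior under $\mathbb H_1$}
\begin{theorem}\label{th:alt}
The type-II error tends to $0$, uniformly over $\mathbb H_1$,
\begin{enumerate}
\item[(a)] for Algorithm 1 in narrow images, if $\mu\ge16B\epsilon^{\gamma}$;
\item[(b)] for Algorithm 2 in wide images, if $\mu\ge27\sqrt{C/\log(1/\epsilon)}$.
\end{enumerate}
\end{theorem}

The proofs for Algorithm 2 use only $L\ge2rw$. It therefore works for every $m$, and for chains whose length is a suitable constant times $\log(mn)$.

\subsection{Asymptotic optimality}
The following is our main result.

\begin{theorem}\label{th:main}
There is an absolute constant $c>0$ such that every sequence of tests is asymptotically powerless
\begin{enumerate}
\item[(a)] in narrow images, if $\mu\le\epsilon^{\gamma}/\log^{14}(1/\epsilon)$;
\item[(b)] in wide images, if $\mu\le c\big/\big(\sqrt{\log(1/\epsilon)}\,\log\log(1/\epsilon)\big)$.
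\end{enumerate}
\end{theorem}

Combining the three theorems locates the wall.

\begin{corollary}\label{co:wall}
In narrow images with exponent $\alpha$,
\[
\frac{\epsilon^{(1-\alpha)/(1+\alpha)}}{\log^{14}(1/\epsilon)}\le\mu^*(\epsilon)\le16B\,\epsilon^{(1-\alpha)/(1+\alpha)}.
\]
In wide images,
\begin{equation}\label{eq:wide}
\frac{c}{\sqrt{\log(1/\epsilon)}\,\log\log(1/\epsilon)}\le\mu^*(\epsilon)\le\frac{27\sqrt C}{\sqrt{\log(1/\epsilon)}}.
\end{equation}
\end{corollary}

\begin{remark}
The high wall is caused by the freedom of the chain to bend. Suppose that the chain belongs to a known family of $e^{o(L)}$ chains, such as the straight segments. By Hoeffding's inequality, scanning the sums of $Y_v$ over this family is asymptotically powerful for $\mu>8\epsilon$. For $\mu\le\epsilon$ the two hypotheses overlap.
\end{remark}

\section{Extension}\label{sec:ext}
One might suspect that (\ref{eq:wide}) reflects the large size of a total variation ball. In fact, imperfect background subtraction is enough to produce it. Consider the smaller model
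\begin{equation}\label{eq:offset}
X_v=\mu\mathbf 1_{\cL}(v)+b_v+Z_v,\qquad |b_v|\le\epsilon,
\end{equation}
where the $Z_v$ are i.i.d.\ $N(0,1)$, the offsets $b_v$ are unknown constants, and $\cL$ is empty under the null.

\begin{theorem}\label{th:offset}
Theorem \ref{th:main}(b) holds in model (\ref{eq:offset}). Consequently, the wall of this model in wide images satisfies (\ref{eq:wide}).
\end{theorem}

\section{Conclusion}
We have determined the exponent of the SNR wall for chains with good continuation, in narrow and in wide images, and attained it in linear time. Three points remain open. The bounds in Corollary \ref{co:wall} differ by logarithmic factors. Our lower bounds do not cover the borderline shapes with $m=L^{1-o(1)}$ and $m=o(L)$. For model (\ref{eq:offset}), we have proved the lower bound only in wide images.

\appendices
\section*{Appendix}
Appendix \ref{app:upper} analyzes the algorithms. Appendix \ref{app:lip} constructs a random Lipschitz function, which Appendix \ref{app:hide} uses to hide a chain. Theorems \ref{th:main} and \ref{th:offset} are proved in Appendices \ref{app:main} and \ref{app:offset}.

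\section{Proofs of Theorems \ref{th:null} and \ref{th:alt}}\label{app:upper}
Let $\nu=\PP(|N(0,1)|\le\mu)\ge\min(\mu,1)/2$. Then $\E Y_v$ is within $2\epsilon$ of $\nu\mathbf 1_{\cL}(v)$.

\subsection{Algorithm 1}
A group has at most $mL$ pixels, and changing one of them changes $S$ by at most $B^k$. Under either hypothesis, the bounded differences inequality \cite{McD} gives
\[
\PP\big(|S-\E S|\ge(2B)^k\sqrt{mL}\big)\le2\exp(-2\cdot4^k).
\]
This is $o(1/n)$, since $2^k$ is at least a fixed positive power of $L$.

Under $\mathbb H_0$ each factor has mean in $[0,4\epsilon]$. Hence $\E S\le mL(2B\epsilon)^k\le(2B)^k\sqrt{mL}$, and a union bound over the groups controls the type-I error.

Under $\mathbb H_1$ the chain crosses a whole group. All factors have nonnegative means, and $\nu\ge8B\epsilon^\gamma$. Since $\epsilon^{\gamma k}=L^{-(1-\alpha)/2+o(1)}$, for large $L$ that group satisfies
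\[
\E S\ge b\nu^k\ge(8B)^k\sqrt{mL}\,L^{-o(1)}\ge2(4B)^k\sqrt{mL}.
\]
This controls the type-II error.

\subsection{Algorithm 2}
Consider one tile, first with exactly normal pixels. In this calculation $o(1)$ refers to $\epsilon\to0$. Without a chain, $\E S=0$ and
\begin{equation}\label{eq:var}
\E S^2\le3Cw^2(3CH)^{k-1}\le16(S^*)^2/H.
\end{equation}

Suppose that the chain crosses the tile. Write $Y_v=\nu\mathbf 1_{\cL}(v)+\xi_v$, where the $\xi_v$ are independent and centered, with variance at most $1$. Expand $S=\sum_{P\subset\{1,\dots,k\}}S_P$, where $S_P$ takes the factor $\xi$ exactly at the positions in $P$. Our assumption gives $\nu^2H\ge25C$, so
\[
S_\emptyset\ge\nu^k(w-ku)H^{k-1}\ge2S^*.
\]
The term with all positions in $P$ obeys (\ref{eq:var}).

For any other $P$, consider the coefficient of $\prod_{s\in P}\xi_{v_s}$. It vanishes unless the first of these nodes is within $2Cku$ rows of the chain, and successive ones are $g\le ku$ columns and at most $Cg$ rows apart. For $g=g_1+\dots+g_p$ we have $\prod_sg_s^{-1}=g^{-1}\sum_s\prod_{s'\ne s}g_{s'}^{-1}$. Summing over the positions on the chain therefore bounds the coefficient by $H^k\prod(k/g)$, where the product is over successive pairs in $P$. Thus
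\[
\E S_P^2\le w(4Cku+1)H^{2k}\big(3Ck^2(1+\log w)\big)^k=w^{3/2+o(1)}.
\]
Since $S^*=w^{1+o(1)}$ and $2^k=w^{o(1)}$, both error probabilities for the tile are $o(1)$. The uncertainty changes them by at most $3Cw^2\epsilon=o(1)$. For small $\epsilon$ they are therefore at most $p=10^{-3}$.

The tiles of a run are independent. The type-I error is at most $mn3^r(2\sqrt p)^r\le(6e\sqrt p)^r\to0$. If $L\ge2rw$, the chain crosses every tile of some run, so the type-II error is at most $(2\sqrt p)^r\to0$. \hfill$\blacksquare$

\section{A random Lipschitz function}\label{app:lip}
\begin{lemma}\label{le:lip}
Let $N=2^J$ with $J\ge4$ an integer. There is a random $1$-Lipschitz function $\Psi:\mathbb R\to[-N/4,N/4]$ whose restrictions to sets at distance at least $N/4$ are independent, and which has the following property. For each finite $S\subset\mathbb Z$, the vector $(\Psi(s))_{s\in S}$ has a density bounded by a number $D(S)$. We have $D(S)\le A/N$ when $|S|=1$. For every interval $I$ of at most $hN$ integers, $h\ge1$,
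\begin{equation}\label{eq:D}
\sum_{S\subset I,\ |S|=r}D(S)\le e^{2h}A^r(J\log^2J)^{r-1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
\emph{Construction.} For $0\le j\le J$, let $a_j$ be proportional to the largest power of two dividing $j+1$, with $\sum_ja_j=1/4$. These powers of two sum to $O(J\log J)$. Hence any $\Delta$ consecutive indices include one with
\begin{equation}\label{eq:amp}
a_j\ge c\Delta/(J\log J).
\end{equation}
Let $h_j=2^{j-3}$. Let $\Psi_j$ interpolate linearly the values $a_jh_j\xi_{j,x}$ at the knots $x\in h_j\mathbb Z$, where all coefficients $\xi_{j,x}$ are independent and uniform on $[-1,1]$. Let $\Psi_*$ be one more such function, with mesh $N/8$ and amplitude $1/4$. Then $\Psi=\Psi_*+\sum_j\Psi_j$ has the stated range, Lipschitz constant and independence.

\emph{A tree of gaps.} Let $S=\{s_0<\dots<s_{r-1}\}$. Gap $i$ has size $g_i=s_i-s_{i-1}$ and level $l_i=\min(J,\lfloor\log_2g_i\rfloor)$. Split $S$ at its leftmost largest gap, and repeat in both parts. This arranges the gaps in a binary tree. Let $S_i$ be the set that gap $i$ splits. Let $l_i^+$ be the level of its parent, or $J$ for the root. The gaps bounding $S_i$ have level at least $l_i^+$.

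Put $\Delta_i=\max(1,l_i^+-l_i)$. Choose $j_i\in[l_i,l_i+\Delta_i-1]$ satisfying (\ref{eq:amp}) with $\Delta=\Delta_i$. Note that $j_i\le l_i^+$.

\emph{Triangular directions.} For each gap we define a vector $u_i$ in the space of coefficients of $\Psi_{j_i}$. Write $\delta=h_{j_i}$ and $s^-=\min S_i$.
\begin{itemize}
\item If $s_i-s^-\ge2\delta$, let $u_i$ equal $1$ at the two ends of a mesh interval containing $s_i$.
\item Otherwise, let $u_i$ equal $(x-s^-)/(3\delta)$ at the knots $x\in(s^--\delta,s_i+\delta)$.
\end{itemize}
All other entries are zero. In both cases $u_i$ has at most four nonzero entries, of size at most $1$, at knots within $3\delta$ of $s_i$. The change of $\Psi$ caused by $u_i$ vanishes at $s^-$. It also vanishes on $S\setminus S_i$, because $4\delta<2^{l_i^+}$. At $s_i$ it is at least $d_i:=a_{j_i}2^{l_i}/8$.

Let $u_0$ equal $1$ at the two knots of $\Psi_*$ around $s_0$. It changes $\Psi(s_0)$ by $d_0=N/32$. Order the indices with $0$ first and with ancestors before descendants. Then the effects of $u_0,\dots,u_{r-1}$ on $(\Psi(s_i))_i$ form a triangular matrix, with diagonal entries at least $d_i$.

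The $u_i$ have disjoint supports. Indeed, suppose that $1\le i<i'$ share a knot, so that $j_i=j_{i'}=j$ and $s_{i'}-s_i<2^j$. Then $l_{i'}<j$, which forces $l_{i'}^+>j$. The gaps $i,\dots,i'$ all have level at most $j$, so none of them bounds $S_{i'}$. Hence $i$ is a descendant of $i'$. This gives $j_i\le l_i^+\le l_{i'}<j$, a contradiction.

\emph{The density.} The uniform density on $[-1,1]$ is at most three times the standard normal density. At the cost of a factor $3^{4r}$, we may therefore take the coefficients in the supports of the $u_i$ to be standard normal. Condition on everything except their components along the orthogonal vectors $u_i$. Triangularity gives
\[
D(S)\le\frac{A^r}{\prod_id_i}\le\frac AN\prod_{i=1}^{r-1}\frac{AJ\log J}{2^{l_i}\Delta_i}.
\]

\emph{The sum.} There are at most $hN$ choices of $s_0$, and at most $4^r$ trees. Insert the factor $e^h\prod_ie^{-g_i/N}\ge1$. The sum of $e^{-g/N}$ over the sizes $g$ of level $l$ is at most $2^l$. For a fixed tree, sum over the levels from the leaves upward, using $\sum_{0\le l\le l^+}1/\max(1,l^+-l)\le2+\log J$. This proves (\ref{eq:D}).
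\end{IEEEproof}

\section{Hiding a chain at all scales}\label{app:hide}
\subsection{Moment series}
A \emph{word} $T$ is a finite set of nodes $v\in\mathbb Z^2$, each carrying an integer label $i_v\ge1$. Its degree is $|T|=\sum_vi_v$. Labels above $1$ are needed only for Theorem \ref{th:offset}. For an array $\theta=(\theta_{v,i})$, put $\theta^T=\prod_v\theta_{v,i_v}$.

We use formal series $F=\sum_TF(T)x^T$ in commuting variables subject to $x_{v,i}x_{v,i'}=0$. Write $e^{\theta x}=\sum_T\theta^Tx^T$, so that $e^{\theta x}e^{\theta'x}=e^{(\theta+\theta')x}$. The \emph{moment series} of a random array is $M_\theta=\E e^{\theta x}$. Adding independent arrays multiplies their moment series. For a set $I$ of columns, $F_I$ retains the words that lie in $I$. Put
\[
\|F\|_z^2=\sum_TF(T)^2z^{|T|}.
\]
This norm is multiplicative for series on disjoint sets of nodes. In general, a word has at most $q^{|T|}$ ordered partitions into $q$ possibly empty parts, so Cauchy--Schwarz gives
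\begin{equation}\label{eq:prod}
\|F_1\cdots F_q\|_z\le\|F_1\|_{qz}\cdots\|F_q\|_{qz}.
\end{equation}

A nonempty word is \emph{$R$-connected} if its successive occupied columns differ by less than $R$. The maximal $R$-connected parts of a word are its \emph{$R$-clusters}. If $F(T)$ is always the product of the values of $F$ on the $R$-clusters of $T$, then
\begin{equation}\label{eq:exp}
\|F\|_z^2\le\exp\Big(\sum_{T\ R\text{-connected}}F(T)^2z^{|T|}\Big).
\end{equation}
This applies to $M_\theta$ when $\theta$ is \emph{$R$-dependent}, meaning that its restrictions to sets of columns at distance at least $R$ are independent. The \emph{$R$-block} with index $a\in\mathbb Z$ consists of the columns in $[aR,(a+1)R)$. A word \emph{starts} in the block that contains its first column.

\begin{proposition}\label{pr:hide}
There is an absolute constant $c>0$ with the following property. Let $\ell$ be a sufficiently large integer, $\eta=2^{-\ell}$, and $z_*=c/(\ell\log^2\ell)$. For all large $m$ there are integers
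\[
W\in(m/6,m/3],\qquad R\le m^{1/\ell},\qquad k\ge\frac{\log_2m}{22\ell^2},
\]
and a $W$-dependent array $\theta$, supported in the rows $|y|\le W$ and with moment series $M$, such that:
\begin{enumerate}
\item[(a)] $\theta_{v,i}=1$ on a random bi-infinite chain with steps in $\{-1,0,1\}$, and $|\theta_{v,i}|\le\eta^i$ elsewhere;
\item[(b)] $\|M_I\|_{z_*}^2\le\exp(h/k^3)$ if $I$ is covered by $h$ $W$-blocks;
\item[(c)] if $M(T)\neq0$, every $R$-cluster of $T$ has degree at least $k$;
\item[(d)] $\PP(\theta_{v,1}\ne0)\le m^{2/\ell-1}$ for every $v$.
\end{enumerate}
\end{proposition}

\subsection{Doubling the number of vanishing moments}
Call a random array a \emph{$(k,R)$-pattern} if it has the following properties:
\begin{itemize}
\item it is $R$-dependent and supported in the rows $|y|\le R$;
\item it satisfies (a), and its chain has $y_t=y_{t-1}$ whenever $k$ divides $t$;
\item its moments satisfy $M(T)=0$ for $0<|T|<k$.
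\end{itemize}
Its \emph{weight at $z$} is the supremum, over $R$-blocks, of $\sum_TM(T)^2z^{|T|}$, where $T$ runs over the $R$-connected words that start in the block. For small absolute constants $c_0,c_1$, chosen below, put
\[
\lambda_k=\frac{c_0}{k^3\ell\log^2\ell},\qquad\rho_k=(c_1/k^2)^{1/k}.
\]

\begin{lemma}\label{le:double}
Let $\ell$ be large and $\eta\le z\le1$. Let $\theta$ be a $(k,R)$-pattern with weight at most $\lambda_k$ at $z$. Let $N=2^J$, where $J$ is an integer with $10k\ell\le J\le10k^{3/2}\ell$, and let $R'=2NR$. Then there is a $(2k,R')$-pattern with weight at most $\lambda_{2k}$ at $\rho_kz$.
\end{lemma}

\begin{IEEEproof}
Write $M=M_\theta$ and $\lambda=\lambda_k$.

\emph{Step 1: displacement.} Take $\Psi$ from Lemma \ref{le:lip}, independent of $\theta$. Let $t^*$ be the largest integer at most $t$ that is congruent to $k$ modulo $2k$. Put
\[
\Phi(t)=\Big\lfloor\frac R{2k}\Psi(t^*/R)\Big\rfloor.
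\]
The steps of $\Phi$ have size at most $1$, and they occur only at $t\equiv k\pmod{2k}$, where the chain of $\theta$ does not move. Shift each column $t$ of $\theta$ by $\Phi(t)$, and call the result $\tilde\theta$. It satisfies (a), and its chain does not move at multiples of $2k$. It is supported in the strip $|y-\Phi(t)|\le R$. For $t$ in $R$-block $a$,
\begin{equation}\label{eq:near}
\Big|\Phi(t)-\frac R{2k}\Psi(a)\Big|\le3R.
\end{equation}

Let $T-\Phi$ denote the word shifted back. The moments of $\tilde\theta$ are $\tilde M(T)=\E M(T-\Phi)$. They are bounded in absolute value by $\bar M(T)=\E|M(T-\Phi)|$. With $\Psi',\Phi'$ independent copies,
\[
\bar M(T)^2=\E\prod_s|M(T_s-\Phi)|\,|M(T_s-\Phi')|,
\]
where the $T_s$ are the $R$-clusters of $T$. These clusters start in distinct blocks. If one starts in block $a$, its factor vanishes unless the two strips meet in that block. By (\ref{eq:near}), this requires $|\Psi(a)-\Psi'(a)|\le16k$. By Cauchy--Schwarz, the sum of the factor times $z^{|T_s|}$, over all clusters starting in block $a$, is at most $\lambda$.

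Hence the words whose clusters start exactly in a set $S$ of blocks contribute at most $(32k\lambda)^{|S|}D(S)$ to $\|\bar M\|_z^2$. In particular,
\begin{equation}\label{eq:one}
\sum_{\substack{T\ R\text{-connected}\\ \text{starting in block }a}}\bar M(T)^2z^{|T|}\le\frac{Ak\lambda}N.
\end{equation}
Since $J\log^2J\le Ak^2\ell\log^2\ell$, we may fix $c_0$ so that the geometric series arising from (\ref{eq:D}) has ratio at most $1/2$. For every interval $I$ of at most $hNR$ columns, $h\ge1$, we obtain
\begin{equation}\label{eq:many}
\|\bar M_I\|_z^2\le1+Ak\lambda e^{Ah}.
\end{equation}

\emph{Step 2: local corrections.} Partition the plane into square cells $\Lambda$ of side $4kR$. Let $\hat\Lambda$ be the union of $\Lambda$ and its eight neighbors.

A word with $\tilde M(T)\ne0$ and $0<|T|<2k$ is a single cluster of degree at least $k$. It spans at most $2kR$ columns and $4kR$ rows. Assign it to the cell $\Lambda$ containing the lowest node of its first column, so that it lies in $\hat\Lambda$. Let $e_\Lambda$ be the sum of $\tilde M(T)^2z^{|T|}$ over the words assigned to $\Lambda$. By (\ref{eq:one}), $e_\Lambda\le Ak^2/N$.

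Toss an independent fair coin for each cell. A cell with at least one assigned word is \emph{active} if its coin is the only head in the $5$-by-$5$ square of cells centered on it, and $\hat\Lambda$ misses the strip. By (\ref{eq:near}), $\hat\Lambda$ meets the strip only if one fixed value $\Psi(a)$ lies in an interval of length $Ak^2$. This has probability at most $Ak^2/N\le1/2$. Thus the probability $\pi_\Lambda$ of being active is at least $2^{-26}$. The sets $\hat\Lambda$ of the active cells are disjoint.

Introduce signs $s_{v,i}=\pm1$ for $v\in\hat\Lambda$ and $i<2k$, under the uniform measure. Put
\[
p_\Lambda(s)=-\pi_\Lambda^{-1}\sum_{T\text{ assigned to }\Lambda}\tilde M(T)\eta^{-|T|}s^T.
\]
Bonami's inequality \cite[Ch.~9]{OD} states that $\|p\|_{L^4}\le3^{d/2}\|p\|_{L^2}$ for a polynomial $p$ of degree at most $d$ in uniform signs. By H\"older's inequality, $\|p\|_{L^2}\le3^d\|p\|_{L^1}$. Apply the Hahn--Banach theorem in $L^1$ to the functional $p\mapsto\E[pp_\Lambda]$ on polynomials of degree at most $4k$. We obtain a function $g_\Lambda$ that has the same coefficients as $p_\Lambda$ on all monomials in at most $4k$ signs, and satisfies
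\begin{equation}\label{eq:sup}
\|g_\Lambda\|_\infty^2\le3^{8k}\|p_\Lambda\|_{L^2}^2\le3^{8k}\pi_\Lambda^{-2}(\eta^2z)^{-2k}e_\Lambda.
\end{equation}
As $z\ge\eta$ and $N\ge\eta^{-10k}$, this is at most $Ak^2(3^8\eta^4)^k\le1$. Also $\E g_\Lambda=0$. Hence $1+g_\Lambda$ is a probability density.

Independently for each active cell, draw signs from this density and place the values $\eta^is_{v,i}$ on $\hat\Lambda$. Let $G_\Lambda$ be the moment series of this correction. For $0<|T|<2k$, $G_\Lambda(T)$ equals $-\tilde M(T)/\pi_\Lambda$ if $T$ is assigned to $\Lambda$, and is zero otherwise. By Parseval's identity and (\ref{eq:sup}),
\begin{equation}\label{eq:G}
\|G_\Lambda\|_z^2\le1+\pi_\Lambda^{-2}e_\Lambda+(\eta^2z)^{4k}\|g_\Lambda\|_\infty^2\le1+Ae_\Lambda.
\end{equation}

Let $\theta'$ be $\tilde\theta$ plus all the corrections, and let $M'$ be its moment series. The supports are disjoint, so (a) still holds. Both the range of dependence and the half-width of the support are at most $NR/4+AkR\le R'$. Given $\Phi$ and the coins, the moment series is a product of series with no terms of degree $1,\dots,k-1$. For $0<|T|<2k$ it follows that
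\[
M'(T)=\tilde M(T)+\sum_\Lambda\pi_\Lambda G_\Lambda(T)=0.
\]
Thus $\theta'$ is a $(2k,R')$-pattern.

\emph{Step 3: the new weight.} Let $U$ be a word of degree $d$ with $M'(U)\ne0$. Conditioning on $\Phi$ and the coins gives
\begin{equation}\label{eq:split}
|M'(U)|\le\sum_{\mathcal C}\bar M(U_0)\prod_{\Lambda\in\mathcal C}|G_\Lambda(U\cap\hat\Lambda)|.
\end{equation}
Here $\mathcal C$ runs over families of cells whose sets $\hat\Lambda$ are disjoint and meet $U$, and $U_0$ is the rest of $U$.

In a nonzero term, each cluster of $U_0$ and each $U\cap\hat\Lambda$ is a piece of some degree $d'\ge k$. Such a piece meets at most $9d'/k$ cells. For a cluster this holds because it lies within $R$ rows of a $1$-Lipschitz graph, over at most $d'R$ columns. The piece also spans at most $12d'R\le(d'/k)R'$ columns. Two facts follow.
\begin{itemize}
\item The word $U$ meets at most $9d/k$ cells, so (\ref{eq:split}) has at most $2^{81d/k}$ terms.
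\item If $U$ is $R'$-connected and starts in a given $R'$-block, it lies in a fixed interval $I$ of at most $3(d/k)R'$ columns.
\end{itemize}
Apply Cauchy--Schwarz to (\ref{eq:split}), and sum over these $R'$-connected words of degree $d$:
\[
\sum_UM'(U)^2z^d\le2^{81d/k}\Big(\|\bar M_I\|_z^2\prod_{\hat\Lambda\text{ meets }I}\|G_\Lambda\|_z^2-1\Big)\le A^{d/k}k\lambda.
\]
The last step uses (\ref{eq:many}), (\ref{eq:G}), and the bound $\sum_{\hat\Lambda\text{ meets }I}e_\Lambda\le A(d/k)k\lambda$, which follows from (\ref{eq:one}). For small $c_1$, the weight at $\rho_kz$ is therefore at most
\[
k\lambda\sum_{d\ge k}(Ac_1/k^2)^{d/k}\le2Ac_1\lambda\le\lambda/8=\lambda_{2k}.
\]
\end{IEEEproof}

Step 3 did not use the cancellation of degrees below $2k$. Keeping only $\mathcal C=\emptyset$, we see that the uncorrected array $\tilde\theta$ satisfies the same weight bound at range $R'$.

\subsection{Proof of Proposition \ref{pr:hide}}
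Start with the array equal to $1$ on row $0$, for all labels, and equal to $0$ elsewhere. It is a $(1,1)$-pattern. Its weight at $z_0=\lambda_1/2$ is $z_0/(1-z_0)\le\lambda_1$.

Apply Lemma \ref{le:double} for $k=1,2,4,\dots$, with $J=10k\ell$. Since $\prod_{j\ge0}\rho_{2^j}=c_1^2/16$, the parameter $z$ always stays above $z_*:=c_1^2z_0/16$, which exceeds $\eta$ for large $\ell$. For every power of two $k$, we obtain a $(k,R_k)$-pattern with
\[
10\ell(k-1)\le\log_2R_k\le11k\ell.
\]

Take the largest such $k$ with $R=R_k\le m^{1/\ell}$. Then $\log_2m\le22k\ell^2$. Choose $N=2^J$ so that $W=2NR\in(m/6,m/3]$. For large $m$, this $J$ lies in the range allowed by Lemma \ref{le:double}. Perform Step 1 once more, with no corrections, and let $\theta$ be the result.

Properties (a) and (c) are inherited from the $(k,R)$-pattern. Property (b) follows from the weight bound for the uncorrected array and (\ref{eq:exp}). By (\ref{eq:near}), a given node lies in the strip with probability at most $Ak/N\le AkR/m$. Since $k=O(\log m)$, this gives (d). \hfill$\blacksquare$

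\section{Proof of Theorem \ref{th:main}}\label{app:main}
It suffices to find a mixture of null laws and a mixture of alternative laws whose total variation distance tends to $0$. We use the first $L$ columns, renumbered $0,\dots,L-1$, and center the rows at $0$. All other pixels are standard normal. In this appendix we discard the labels above $1$, which only decreases the norms.

\subsection{From series to distributions}
In both cases of the theorem, we may assume $\mu^2\log(1/\epsilon)\le1/1600$. Take the function $e^{\mu X-\mu^2/2}-1$, set it to zero for $|X|>1/(20\mu)$, and subtract its mean under $N(0,1)$. The resulting function $f$ satisfies $|f|\le1/8$ and $\E f^2\le2\mu^2$.

For $|u|\le4$, let $P_u$ be the law with density $1+uf$ relative to $N(0,1)$. By Cauchy--Schwarz and the normal tail bound,
\begin{equation}\label{eq:adm}
d_{\rm TV}(P_1,N(\mu,1))\le2\mu\epsilon\le\epsilon/2,\qquad d_{\rm TV}(P_u,P_{u'})\le\mu|u-u'|.
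\end{equation}
Thus $P_u$ is allowed in the background if $|u|\le\epsilon/(2\mu)$, and on the chain if $|u-1|\le\epsilon/(2\mu)$.

For a series $F$, let $\sP[F]$ be the signed measure with density $\sum_TF(T)\prod_{v\in T}f(X_v)$ relative to the standard normal image. If $|\theta_v|\le4$, then $\sP[M_\theta]$ is the mixture of the product laws $\bigotimes_vP_{\theta_v}$. Write $\|\cdot\|_{L^1}$ for the total mass of the absolute value of a signed measure. For every such $\theta$ and every $F$,
\begin{equation}\label{eq:contract}
\|\sP[FM_\theta]\|_{L^1}\le\|F\|_z,\qquad z:=4\mu^2.
\end{equation}
To see this, fix $\theta$. Relative to $\bigotimes_vP_{\theta_v}$, the measure $\sP[Fe^{\theta x}]$ has density
\[
\sum_TF(T)\prod_{v\in T}\frac{f(X_v)}{1+\theta_vf(X_v)}.
\]
The factors are independent and centered, with variance at most $z$. This proves (\ref{eq:contract}) for fixed $\theta$, and averaging gives the general case.

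\subsection{Wide images}
Take $\ell=\lceil\log_2(1/\epsilon)\rceil$. Take $\theta$ from Proposition \ref{pr:hide}, restricted to the $L$ columns, with moment series $M$. By (\ref{eq:adm}), $\sP[M]$ is a mixture of alternatives. For small $c$ we have $z\le z_*$. Since $L=O(W)$ and $k\to\infty$,
\[
\|\sP[M]-\sP[1]\|_{L^1}^2\le\|M\|_{z_*}^2-1\le e^{O(1)/k^3}-1\to0.
\]
This proves (b).

\subsection{Narrow images}
If $\alpha=0$, then $\mu\le\epsilon$ and the hypotheses overlap. Let $\alpha>0$.

\emph{Step 1: parameters.} Put $\bar\mu=\epsilon^\gamma/\log^{14}(1/\epsilon)$ and
\[
\ell=\lceil\log_2(4\bar\mu/\epsilon)\rceil,\quad\eta=2^{-\ell},\quad Q=\ell^3,\quad\tau=\frac\eta{2Q^4},\quad K=\Big\lfloor\frac{(1-4/\ell)\log m}{\log(2/\tau)}\Big\rfloor.
\]
For small $\epsilon$, the integer $\ell$ is as large as we wish in terms of $\alpha$, and $\ell\le2\log(1/\epsilon)$. Direct substitution gives
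\begin{equation}\label{eq:par}
2\eta\le\frac\epsilon{2\mu},\qquad\mu\le(2/\ell)^{14},\qquad\ell^{13}\mu^{2\alpha}<\eta^{1-\alpha},\qquad K+1\ge\frac{\log m}{\log(\ell^{13}/\eta)}.
\end{equation}
From now on $\ell$ is fixed and $L$ is large. Implied constants may depend on $\ell$.

Take $\theta$ from Proposition \ref{pr:hide}, restricted to the $L$ columns, with moment series $M$. Then $K/k\le22\ell$ and $KR\le W$. Write $F\equiv F'$ if two series agree in all degrees up to $K$.

\emph{Step 2: representing the cumulants by dim copies.} By $W$-dependence, $\log M$ is supported on $W$-connected words. By property (c), such a word of degree at most $K$ is a union of at most $K/k$ words that are $R$-connected. It therefore lies in $Q$ consecutive $W$-blocks.

For $0\le j<L/W$, let the \emph{window} $I_j$ consist of the $W$-blocks $j,\dots,j+Q-1$. Let $I_j'$ be $I_j$ without its first block. Put $p(y)=\sum_{q=1}^Q(-1)^{q-1}(y-1)^q/q$. Sorting words by their starting block gives
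\begin{equation}\label{eq:cum}
\log M\equiv\sum_j\big(p(M_{I_j})-p(M_{I_j'})\big).
\end{equation}

By the extremal property of Chebyshev polynomials, every polynomial $P$ of degree at most $K$ satisfies $|P(1)|\le(2/\tau)^K\max_{[-\tau,\tau]}|P|$. By Hahn--Banach, there is a signed measure $\varsigma$ on $[-\tau,\tau]$ with
\[
\int a^d\,\varsigma(da)=1\quad(0\le d\le K),\qquad\|\varsigma\|_{L^1}\le(2/\tau)^K\le m^{1-4/\ell}.
\]
In particular, $|\int a^d\varsigma(da)|\le2^d$ for all $d$. Define
\[
F_j(x)=\int\big(p(M_{I_j'})-p(M_{I_j})\big)(ax)\,\varsigma(da),\qquad E_j=\sum_{q=0}^Q\frac{F_j^q}{q!},\qquad\Sigma=M\prod_jE_j.
\]
The series $F_j$ has no terms of degree below $k$, so $E_j\equiv\exp F_j$. By (\ref{eq:cum}), $\Sigma\equiv1$. By (\ref{eq:prod}) and property (b), uniformly in $j$,
\begin{equation}\label{eq:F}
\|F_j\|_{z_*/(4Q)}\le2\sum_{q=1}^Q\|M_{I_j}-1\|_{z_*}^q=o(1).
\end{equation}

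Expand $p$ in powers of $y$. The series $M_I^q(ax)$ is the moment series of $a$ times a sum of $q$ independent copies of $\theta$ restricted to $I$. Hence
\[
F_j=\int e^{gx}\,\sigma_j(dg)
\]
for a signed measure $\sigma_j$ on arrays $g$ that are supported in $I_j$ and satisfy $\|g\|_\infty\le Q\tau$. It has total mass zero, because $p(1)=0$. Moreover $\|\sigma_j\|_{L^1}=O(m^{1-4/\ell})\le m$. By property (d), for every node $v$,
\begin{equation}\label{eq:sparse}
|\sigma_j|\{g:g_v\ne0\}=O(m^{-2/\ell})\le m^{-1/\ell}.
\end{equation}

\emph{Step 3: the two mixtures.} For $0\le s\le1$, let $\beta_{j,s}$ be the sum of the points of a Poisson process with the nonnegative intensity $|\sigma_j|+s\sigma_j$. Take these processes independent for different $j$, and independent of $\theta$. Put $[\beta]=\beta$ if $\|\beta\|_\infty\le2Q^3\tau$, and $[\beta]=0$ otherwise. Define
\[
\theta_0=\sum_j[\beta_{j,0}],\qquad\theta_1=\theta+\sum_j[\beta_{j,1}].
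\]
A node lies in at most $Q$ windows, so both sums over $j$ are bounded by $\eta$. By (\ref{eq:adm}) and (\ref{eq:par}), $\sP[M_{\theta_0}]$ is a mixture of null laws and $\sP[M_{\theta_1}]$ is a mixture of alternatives.

\emph{Step 4: one window.} Drop the index $j$, and put $\sP'[F]=\sP[F(2Qx)]$. We claim that
\begin{equation}\label{eq:window}
\big\|\sP'[M_{[\beta_1]}]-\sP'[EM_{[\beta_0]}]\big\|_{L^1}=O(L^{-2}).
\end{equation}
Let $\psi(s)=\sP'[M_{[\beta_s]}]$. As $\sigma$ has total mass zero, differentiating the law of $\beta_s$ convolves it with $\sigma$. Thus
\[
\psi^{(q)}(s)=\int\E\,\sP'\big[e^{[\beta_s+g_1+\dots+g_q]x}\big]\,\sigma(dg_1)\cdots\sigma(dg_q).
\]
By (\ref{eq:sparse}), the probability that more than $Q^2$ Poisson points are nonzero at some node is at most $mL(2m^{-1/\ell})^{Q^2}\le m^{-Q-1}L^{-2}$. Outside this event, for $q\le Q+1$,
\[
[\beta_s+g_1+\dots+g_q]=[\beta_s]+g_1+\dots+g_q.
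\]
On the event, both sides still give probability measures under $\sP'$. Therefore
\[
\big\|\psi^{(q)}(s)-\sP'[F^qM_{[\beta_s]}]\big\|_{L^1}\le2L^{-2},\qquad q\le Q+1.
\]
By (\ref{eq:par}), $4Q^2(Q+1)z\le z_*/(16Q)$. Using (\ref{eq:contract}), (\ref{eq:prod}), (\ref{eq:F}), and the absence of degrees below $k$, we get
\[
\big\|\sP'[F^{Q+1}M_{[\beta_s]}]\big\|_{L^1}\le\|F^{Q+1}\|_{4Q^2z}\le\|F\|_{z_*/(16Q)}^{Q+1}\le2^{-kQ}\le m^{-\ell/22}\le L^{-2}.
\]
Taylor's formula of order $Q$ for $\psi(1)$ now gives (\ref{eq:window}).

\emph{Step 5: all windows.} Consider the Markov kernel that merges $Q+1$ images as follows. Independently at each pixel, it copies image $0$ with probability $1/2$, and each other image with probability $1/(2Q)$. It maps
\[
\sP[H_0(2x)]\otimes\sP'[H_1]\otimes\dots\otimes\sP'[H_Q]\quad\text{to}\quad\sP[H_0H_1\cdots H_Q].
\]
This is immediate when every $H_r$ has the form $e^{ux}$. Such series span all series, so it holds in general.

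Take $H_0=M$. For $1\le r\le Q$, let $H_r$ be the product of the $M_{[\beta_{j,1}]}$ over $j\equiv r\pmod Q$. These windows are disjoint, so $\sP'[H_r]$ is a tensor product over them. The whole input is thus a tensor product of probability measures. Replace its at most $L$ window factors by the approximations in (\ref{eq:window}). The total error is at most $(1+O(L^{-2}))^L-1=o(1)$.

A Markov kernel does not increase the $L^1$ norm of a signed measure. Together with (\ref{eq:contract}), this gives
\begin{equation}\label{eq:reduce}
\big\|\sP[M_{\theta_1}]-\sP[M_{\theta_0}]\big\|_{L^1}\le\big\|\sP[(\Sigma-1)M_{\theta_0}]\big\|_{L^1}+o(1)\le\|\Sigma-1\|_z+o(1).
\end{equation}

\emph{Step 6: the remaining moments.} Put $z_1=z_*/(8Q^3)$. By (\ref{eq:prod}) and (\ref{eq:F}), $\|E_j\|_{(Q+1)z_1}=1+o(1)$. Apply (\ref{eq:prod}) to $M$ and the $Q$ products of the $E_j$ over residue classes. For every interval $I$ of $h$ $W$-blocks,
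\[
\|\Sigma_I\|_{z_1}^2\le(1+o(1))^{h+Q},
\]
where $o(1)$ does not depend on $I$.

The coefficients of $\Sigma$ factor over $QW$-clusters, because $\theta$ is $W$-dependent and no window meets two such clusters. A $QW$-connected word of degree $d$ that starts in a given $W$-block lies in a fixed interval of $Qd+1$ blocks. So the sum of $\Sigma(T)^2z_1^d$ over these words is at most $2^d$.

We have $\Sigma\equiv1$ and $2z/z_1\le\ell^{13}\mu^2\le1/2$. Hence (\ref{eq:exp}) gives
\[
\log\|\Sigma\|_z^2\le\Big(\frac LW+1\Big)\sum_{d>K}(2z/z_1)^d=O\Big(\frac Lm\,(\ell^{13}\mu^2)^{K+1}\Big).
\]
By the last inequality in (\ref{eq:par}), the right side is at most $L^{\delta+o(1)}$, where
\[
\delta=1-\alpha-\alpha\,\frac{\log\big(1/(\ell^{13}\mu^2)\big)}{\log(\ell^{13}/\eta)}.
\]
The third inequality in (\ref{eq:par}) says exactly that $\delta<0$. Thus $\|\Sigma-1\|_z\to0$, and (\ref{eq:reduce}) proves (a). \hfill$\blacksquare$

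\section{Proof of Theorem \ref{th:offset}}\label{app:offset}
Model (\ref{eq:offset}) is contained in the model of Section \ref{sec:model}, so the upper bound carries over. For the lower bound we may assume $\epsilon<\mu\le1/12$, since the hypotheses overlap when $\mu\le\epsilon$.

Let $U$ be uniform on $[-\epsilon,\epsilon]$, let $Z$ be an independent standard normal variable, and let $P$ be the law of $X=U+Z$. With $\mathrm{Le}_i$ the Legendre polynomials, put, for $i\ge1$,
\[
g_i(u)=(2i+1)\,\mathrm{Le}_i(\mu/\epsilon)\,\mathrm{Le}_i(u/\epsilon),\qquad f_i(X)=\E[g_i(U)\mid X].
\]
These functions have mean zero. We have $|\mathrm{Le}_i|\le1$ on $[-1,1]$, and $0<\mathrm{Le}_i(y)\le(2y)^i$ for $y\ge1$. Hence $|g_i(U)|\le(6\mu/\epsilon)^i$. We use three facts.

First, suppose that $|\theta_i|\le\epsilon^i$ for all $i$. Then $1+\sum_i\theta_ig_i(U)\ge0$. So the law with density $1+\sum_i\theta_if_i$ relative to $P$ is a mixture of the laws $N(b,1)$ with $|b|\le\epsilon$.

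Second, let $\varphi$ be the standard normal density. The function $u\mapsto\varphi(X-u)$ is entire, so its Legendre series on $[-\epsilon,\epsilon]$ converges to it everywhere. Evaluating this series at $u=\mu$ shows that $1+\sum_if_i$ is the density of $N(\mu,1)$ relative to $P$.

Third, let $\mathrm{He}_i$ be the Hermite polynomials, so that $\E\,\mathrm{He}_i(Z)^2=i!$. Rodrigues' formula and $i$ integrations by parts give
\[
f_i(X)=(2i+1)\,\mathrm{Le}_i(\mu/\epsilon)\,\frac{\epsilon^i}{2^i\,i!}\,\E\big[\mathrm{He}_i(Z)(1-U^2/\epsilon^2)^i\,\big|\,X\big].
\]
Thus $\|f_i\|_{L^2(P)}\le(3\mu)^i$. With $z=18\mu^2$, Cauchy--Schwarz yields
\begin{equation}\label{eq:letters}
\Big\|a_0+\sum_{i\ge1}a_if_i\Big\|_{L^2(P)}^2\le\sum_{i\ge0}a_i^2z^i.
\end{equation}

Under the null, take the offsets to be independent copies of $U$. For the alternative, take $\theta$ from Proposition \ref{pr:hide}, with all labels and with $\ell=\lceil\log_2(1/\epsilon)\rceil$, restricted to the set $I$ of the first $L$ columns. Given $\theta$, let pixel $v$ have density $1+\sum_i\theta_{v,i}f_i$ relative to $P$. By the first two facts, this is a mixture of alternatives of the form (\ref{eq:offset}).

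The likelihood ratio of the two mixtures is $\sum_TM_I(T)\prod_{v\in T}f_{i_v}(X_v)$. Tensor products of Hilbert space contractions are contractions. By (\ref{eq:letters}), the second moment of the likelihood ratio is therefore at most $\|M_I\|_z^2$. For small $c$ we have $z\le z_*$, so this is at most $e^{O(1)/k^3}\to1$. Hence the total variation distance between the mixtures tends to $0$. \hfill$\blacksquare$

\end{document}
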